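# Broyden's Method for Nonsmooth Equations: A Sharp Threshold for Superlinear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Broyden's classical update, applied directly to a Lipschitz equation $F(x)=0$, at a solution $x^*$ where $F'(x^*)$ need not exist. Assume that the directional derivative of $F$ at $x^*$ exists and is one-to-one, and that all but one of the equations are smooth, with Lipschitz gradients. We prove that every Q-linearly convergent run is then R-superlinearly convergent. With a bound on the step length, the method converges locally and R-superlinearly, however large the jump of the derivative is. This covers regular solutions of complementarity problems with one degenerate index. For two degenerate indices both conclusions fail. We construct strongly monotone complementarity problems, with arbitrarily small jumps, on whose min-reformulation the method converges only linearly. This happens with the exact initial Jacobian and from all but an arbitrarily small fraction of the nearby starting points.

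**Key words.** nonsmooth equations, Broyden's method, complementarity problems, degenerate solutions, superlinear convergence

**AMS subject classifications.** 65H10, 90C33, 90C53

## 1. Introduction

Broyden's method [1] solves a smooth system $F(x)=0$ with one evaluation of $F$ and one rank-one update per step. It converges superlinearly near a regular zero [2]. Newton's method keeps its fast convergence for semismooth equations [13], but much less is known for Broyden's method.

Ip and Kyparisis [8] applied the classical iteration to B-differentiable equations and obtained superlinear convergence when $F$ has a strong Fréchet derivative at the solution. Qi [12] showed that the derivative need not be strong. Griewank [6] gave linear rates for Broyden-like methods on Lipschitzian problems. Strict differentiability at the solution is also assumed in later work on splitting methods [17].

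Differentiability typically fails at a degenerate solution of a complementarity problem, and other authors have therefore changed the method. Kojima and Shindo [9] use a separate matrix for each smooth piece. Sun and Han [16, 7] approximate only the Jacobian of the smooth data and treat the nonsmooth operation exactly. In [16, section 5] they point out that the convergence of the classical iteration is an open question when $F'(x^*)$ does not exist. To our knowledge, its superlinear convergence has been established only in the scalar case, by Potra, Qi, and Sun [11].

The purpose of this paper is to answer that question in $R^n$. The answer depends on the number of nonsmooth equations, counted after a linear recombination. We call this number the *nonsmooth rank*. For a complementarity problem it is at most the number of degenerate indices. Suppose that $F'(x^*;\cdot)$ exists and is one-to-one. Our results are the following.

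(i) If the rank is at most one, Q-linear convergence of the classical method implies R-superlinear convergence. If the steps are bounded by a large multiple of the last two residuals, the method converges locally and R-superlinearly. The jump of the derivative may have any size, and the method need not know which equation is nonsmooth (Theorem 3.1 and Corollary 3.1).

(ii) For rank two both statements are false, even for strongly monotone complementarity problems with arbitrarily small jumps. With $B_0=F'(x^0)$, the convergence can be exactly linear from a fraction of the nearby starting points as close to one as we wish (Theorem 5.1).

(iii) For any rank, the method with bounded steps converges locally and linearly if the jumps are small (Theorem 3.2). With large jumps it can diverge on a strongly monotone piecewise linear equation in the plane (Example 6.3).

Local convergence in (i) can fail without the step bound, and also if injectivity is replaced by the nonsingularity assumption of [16] (Examples 6.1 and 6.2).

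Mannel [10] showed that Broyden's method reduces to a lower-dimensional Broyden method when some equations are affine and their rows are initialized exactly. Our proof of (i) uses an asymptotic reduction of this kind to the scalar secant method of [11]. The difficulty is that the usual bounded deterioration argument is unavailable: the row of $B_k$ belonging to the nonsmooth equation is only known to be $O(\sqrt k)$. We show that the square summability of the errors in the other rows just compensates for this growth. The proof of (ii) uses an attracting cycle of the normalized iteration. Chen [3] has used an attracting cycle, by a different construction, to obtain slow convergence of BFGS in nonsmooth minimization.

Section 2 states the method and three lemmas. Section 3 proves the convergence theorems, and section 4 applies them to complementarity and related problems. Section 5 treats two degenerate indices. Section 6 contains examples that delimit the assumptions.

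## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $t_+=\max\{t,0\}$. Let $F:R^n\to R^n$ be Lipschitz near a zero $x^*$. The set of limits of Jacobians of $F$ at points tending to $x$ is $\partial_BF(x)$, and its convex hull is $\partial F(x)$ [4]. If $F$ is directionally differentiable at $x^*$, then $F'(x^*;\cdot)$ is Lipschitz and, by [15],

$$F(x^*+d)=F'(x^*;d)+o(\|d\|). \tag{2.1}$$

The map $F'(x^*;\cdot)$ is one-to-one whenever $F$ has a local Lipschitz inverse. By Clarke's inverse function theorem, this holds if all matrices in $\partial F(x^*)$ are nonsingular. A sequence converges *R-superlinearly* to $x^*$ if $\|x^k-x^*\|^{1/k}\to0$.

**Definition 2.1.** $F$ has *nonsmooth rank at most $r$* at $x^*$ if there is a nonsingular matrix $T$ such that the last $n-r$ components $h$ of $TF$ satisfy

$$\|h(x)-h(y)-J(x-y)\|\le\gamma\max\{\|x-x^*\|,\|y-x^*\|\}\,\|x-y\| \tag{2.2}$$

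for some matrix $J$, some $\gamma\ge0$, and all $x,y$ near $x^*$.

Condition (2.2) holds if $h$ has a Lipschitz Jacobian near $x^*$.

**Broyden's method with step bound $\Lambda$.**

Given $x^0\in R^n$, $B_0\in R^{n\times n}$, and $\Lambda>0$, put $x^{-1}=x^0$. For $k=0,1,\dots$, as long as $F(x^k)\ne0$:

1. Set $w_k=\max\{\|F(x^{k-1})\|,\|F(x^k)\|\}$.
2. If $B_k$ is nonsingular, let $s^k=-B_k^{-1}F(x^k)$, shortened to length $\Lambda w_k$ if it is longer. If $B_k$ is singular, let $s^k$ be a null vector of $B_k$ of length $\Lambda w_k$.
3. Set $x^{k+1}=x^k+s^k$, $y^k=F(x^{k+1})-F(x^k)$, and

$$B_{k+1}=B_k+\frac{(y^k-B_ks^k)(s^k)^T}{(s^k)^Ts^k}. \tag{2.3}$$

In all cases

$$B_ks^k=-t_kF(x^k),\qquad 0\le t_k\le1. \tag{2.4}$$

The step is *full* if $t_k=1$. Otherwise it is *truncated*, and $\|s^k\|=\Lambda w_k$. The *classical method* always takes the full step. We write $\hat s^k=s^k/\|s^k\|$.

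The first lemma is the familiar projection identity behind the analysis in [2].

**Lemma 2.1.** *For $Y,J\in R^{p\times n}$, put $Z_k=YB_k-J$ and $d^k=(Yy^k-Js^k)/\|s^k\|$. Then*

$$\|Z_K\|_F^2+\sum_{k<K}\|Z_k\hat s^k\|^2=\|Z_0\|_F^2+\sum_{k<K}\|d^k\|^2 .$$

*Proof.* By (2.3), $Z_{k+1}=Z_k(I-\hat s^k(\hat s^k)^T)+d^k(\hat s^k)^T$. The two terms are orthogonal in the Frobenius inner product. Take squared norms and sum over $k$. $\square$

The next lemma isolates the mechanism of the scalar result in [11].

**Lemma 2.2.** *Let $\sigma_+,\sigma_->0$, and let $\varphi(\xi)=\sigma_+\xi$ for $\xi\ge0$ and $\varphi(\xi)=\sigma_-\xi$ for $\xi\le0$. Suppose that, for $j=1,\dots,4$,*

$$\xi_j\ne\xi_{j-1},\qquad \frac{\varphi(\xi_j)-\varphi(\xi_{j-1})}{\xi_j-\xi_{j-1}}\,(\xi_{j+1}-\xi_j)=-\varphi(\xi_j).$$

*Then $\xi_4=\xi_5=0$.*

*Proof.* If $\xi_{j-1}\xi_j\ge0$, then $\xi_{j+1}=0$. Otherwise call these two numbers $p>0>q$. Then

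$$\xi_{j+1}=\frac{pq(\sigma_+-\sigma_-)}{\sigma_+p-\sigma_-q},$$

which has the sign of $\sigma_--\sigma_+$. Hence $\xi_2\xi_3\ge0$. This gives $\xi_4=0$, and then $\xi_5=0$. $\square$

We also need a standard stability fact; compare [3, section 5.1].

**Lemma 2.3.** *Let $\Psi=(\Psi_1,\Psi_2)$ be a $C^1$ map of the variables $(y,\pi)$ near $(0,\pi_0)$, with $\Psi(0,\pi)=(0,\pi)$ for all $\pi$. Suppose that $\partial_y\Psi_1(0,\pi_0)$ has spectral radius less than one. Given any neighborhood of $(0,\pi_0)$, all orbits of $\Psi$ that start sufficiently close to $(0,\pi_0)$ remain in it.*

*Proof.* In a suitable norm, and near $(0,\pi_0)$, we have $\|\Psi_1(y,\pi)\|\le q\|y\|$ with $q<1$, and $\|\Psi_2(y,\pi)-\pi\|\le c\|y\|$. By induction, an orbit satisfies $\|y_j\|\le q^j\|y_0\|$, and its second component moves by at most $c\|y_0\|/(1-q)$ in total. $\square$

## 3. Convergence of Broyden's method for nonsmooth equations

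**Theorem 3.1.** *Let $F$ be Lipschitz near a zero $x^*$ and directionally differentiable at $x^*$. Suppose that $F'(x^*;\cdot)$ is one-to-one and that Definition 2.1 holds with $r=1$. There is $\Lambda_0$ such that, for every $\Lambda\ge\Lambda_0$, Broyden's method with step bound $\Lambda$ has the following properties.*

(a) *Every infinite run with $\sum_k\|x^k-x^*\|^2<\infty$ converges R-superlinearly. If $\{B_k\}$ is also bounded, then $w_{k+5}/w_k\to0$.*

(b) *For every $M_0>0$ there are $\varepsilon,\delta>0$ with the following property. If $\|x^0-x^*\|\le\varepsilon$, $\|B_0\|\le M_0$, and the last $n-1$ rows of $TB_0$ are within $\delta$ of $J$, then the run stops at $x^*$ or converges to $x^*$ R-superlinearly.*

No accuracy is required of the first row of $TB_0$. By (2.2), part (b) applies in particular to any $B_0$ close to $\partial F(x^*)$. It also applies to any $B_0\in\partial F(x^0)$ when $x^0$ is close to $x^*$.

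We first normalize the problem. Take $x^*=0$ and write $TF=(g,h)$, with $g$ real valued. On $\ker J$ the real function $g'(0;\cdot)$ is continuous and one-to-one, so $\ker J$ is a line. The method is invariant under orthogonal changes of variables. After such a change and an adjustment of $T$, we may assume that

$$x=(\xi,z)\in R\times R^{n-1},\qquad Jx=z,\qquad g'(0;(\xi,0))=\varphi(\xi),$$

with $\varphi$ as in Lemma 2.2. Put $\sigma=\min\{\sigma_+,\sigma_-\}$.

By (2.1) and injectivity, there are $L,\mu>0$ and a ball $U$ about $0$ on which $F$ and $g$ are $L$-Lipschitz, (2.2) holds, and $\|F(x)\|\ge\mu\|x\|$. Set

$$\Lambda_0=\max\{3/\mu,\ 2\|T\|/\sigma\},\qquad D=1+L\Lambda .$$

If $x^k,x^{k+1}\in U$, then

$$w_{k+1}\le Dw_k. \tag{3.1}$$

Write the first row of $TB_k$ as $r_k^T$ and the remaining rows as $J+E_k$. Define

$$\beta_k=|r_k^T\hat s^k|,\qquad \omega_k=\frac{\|z^k\|}{w_k},\qquad S_K=\|E_0\|_F^2+\sum_{k\le K}\|x^k\|^2 .$$

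**Lemma 3.1.** *Suppose that $x^0,\dots,x^K\in U$. Then*

$$\|r_K\|^2+\sum_{k<K}\beta_k^2\le\|r_0\|^2+L^2K. \tag{3.2}$$

*Moreover, there are numbers $\chi_k\ge0$, independent of $K$, such that*

$$\omega_k\le 2^{-k}/\mu+\chi_k\quad(k\le K),\qquad \sum_{k\le K}\chi_k^2\le c_1S_K, \tag{3.3}$$

*where $c_1>0$ depends only on $\gamma$ and $\mu$.*

*Proof.* Lemma 2.1, applied to the first row of $T$ with reference matrix $0$, gives (3.2). Applied to the other rows with reference matrix $J$, it gives

$$\sum_{k<K}\|E_k\hat s^k\|^2\le\|E_0\|_F^2+2\gamma^2\sum_{k\le K}\|x^k\|^2. \tag{3.4}$$

Multiplying (2.4) by $T$ and taking the last $n-1$ rows, we get

$$z^{k+1}=(1-t_k)z^k-t_k(h(x^k)-z^k)-E_ks^k .$$

The first term vanishes for a full step. For a truncated step,

$$w_{k+1}\ge\mu(\|s^k\|-\|x^k\|)\ge(\mu\Lambda-1)w_k\ge2w_k .$$

In both cases $\|h(x^k)-z^k\|\le\gamma\|x^k\|^2$ and

$$w_{k+1}\ge\mu\max\{\|x^k\|,\|x^{k+1}\|\}\ge\mu\|s^k\|/2 .$$

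Therefore

$$\omega_{k+1}\le\tfrac12\omega_k+\frac{\gamma\|x^k\|+2\|E_k\hat s^k\|}{\mu},\qquad \omega_0\le\frac1\mu .$$

Take $\chi_k=\mu^{-1}\sum_{j<k}2^{-(k-1-j)}(\gamma\|x^j\|+2\|E_j\hat s^j\|)$. Young's convolution inequality and (3.4) give (3.3). $\square$

In the next lemma it is essential that $\tau$ does not depend on the bound $\rho$ for the first rows.

**Lemma 3.2.** *For all $M,\eta>0$ there is $\tau>0$ with the following property. Suppose that, in some run and for some $\rho\ge1$, we have $x^k,\dots,x^{k+5}\in U$, $w_k\le\tau$, and*

$$\|r_j\|\le\rho,\quad \beta_j\le M\quad(k\le j\le k+4),\qquad \rho\,\omega_j\le\tau\quad(k\le j\le k+5).$$

*Then $w_{k+5}\le\eta w_k$.*

*Proof.* Otherwise there is a sequence of such blocks, with $\tau\to0$, that violate the conclusion. Number the indices in each block $0,\dots,5$. By (3.1),

$$\eta D^{-5}\le w_j/w_0\le D^5 .$$

Pass to a subsequence along which each of the five steps is always full or always truncated, and

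$$w_j/w_0\to\bar w_j>0,\qquad \xi^j/w_0\to\xi_j,\qquad t_j\to\bar t_j .$$

The assumptions give $\rho z^j/w_0\to0$. Since $w_0\to0$, (2.1) gives $g(x^j)/w_0\to\varphi(\xi_j)$. In particular, $|\varphi(\xi_j)|\le\|T\|\bar w_j$.

We claim that

$$\xi_{j+1}\ne\xi_j,\qquad j=0,\dots,4. \tag{3.5}$$

For a truncated step, $|\xi_{j+1}-\xi_j|=\Lambda\bar w_j>0$. For a full step, $|g(x^j)|=\beta_j\|s^j\|\le M\|s^j\|$, so $\xi_{j+1}=\xi_j$ would force both numbers to be zero. This is impossible because $0<\bar w_{j+1}\le L\max\{|\xi_j|,|\xi_{j+1}|\}$.

Now let $1\le j\le4$, and divide the relations

$$r_j^Ts^{j-1}=g(x^j)-g(x^{j-1}),\qquad r_j^Ts^j=-t_jg(x^j)$$

by $w_0$. The contributions of the last $n-1$ entries of $r_j$ tend to zero, because $\|r_j\|\le\rho$ and $\rho z^i/w_0\to0$. By the first relation and (3.5), the first entry of $r_j$ tends to

$$a_j=\frac{\varphi(\xi_j)-\varphi(\xi_{j-1})}{\xi_j-\xi_{j-1}}\ge\sigma .$$

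The second relation then gives $a_j(\xi_{j+1}-\xi_j)=-\bar t_j\varphi(\xi_j)$.

If step $j$ were truncated, we would obtain $\sigma\Lambda\bar w_j\le\|T\|\bar w_j$, contrary to $\Lambda\ge\Lambda_0$. Thus $\bar t_j=1$ for $j=1,\dots,4$. Lemma 2.2 gives $\xi_4=\xi_5$, which contradicts (3.5). $\square$

*Proof of Theorem 3.1.* We begin with an estimate used in both parts. Let $\|r_0\|\le\rho_0$, and put

$$c_2=1+\rho_0^2+5L^2,\qquad M=2\sqrt{c_2}.$$

For $\eta\in(0,1)$ take $\tau$ from Lemma 3.2. Suppose that $x^0,\dots,x^{5m}\in U$, where $m\ge1$, and put $\rho=\sqrt{c_2m}$. By (3.2), $\|r_j\|\le\rho$ for $j\le5m$, and at most $m/4$ indices $j<5m$ have $\beta_j>M$.

Let $N_m$ be the number of indices $j\le5m$ with $\max\{w_j,\rho\omega_j\}>\tau$. Each index belongs to at most two of the $m$ blocks $\{5i,\dots,5i+5\}$. If $N_m\le m/8$, Lemma 3.2 therefore applies to at least $m/2$ blocks. Using (3.1) for the others, we obtain

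$$N_m\le m/8\quad\Longrightarrow\quad w_{5m}\le(\eta^{1/2}D^5)^m\,w_0. \tag{3.6}$$

(a) Discard finitely many iterates so that all lie in $U$. This is harmless, since the preceding estimates do not use $x^{-1}=x^0$. By (3.3), $\sum_j\omega_j^2<\infty$, and clearly $w_j\to0$. For every sufficiently large $j_0$,

$$N_m\le j_0+\frac{c_2m}{\tau^2}\sum_{j\ge j_0}\omega_j^2 .$$

Hence $N_m=o(m)$. From (3.6) and (3.1), $\limsup w_k^{1/k}\le\eta^{1/10}D$. Since $\eta$ is arbitrary and $\|x^k\|\le w_k/\mu$, the convergence is R-superlinear.

If $\{B_k\}$ is bounded, take fixed $M=\rho\ge\max\{1,\sup_j\|r_j\|\}$ in Lemma 3.2. For every $\eta$ the lemma applies to all large $k$, so $w_{k+5}/w_k\to0$.

(b) Take $\rho_0=\|T\|M_0$ and $\eta=1/(4D^{10})$. If $w_j\le\tau$ for all $j\le5m$, then (3.3) gives

$$N_m\le1+\Big(\log_2\frac{2\sqrt{c_2m}}{\mu\tau}\Big)_++\frac{4c_1c_2}{\tau^2}\,S_{5m}\,m .$$

Choose $m_0$ so that the first two terms together are at most $m/16$ for $m\ge m_0$. Put $S^*=\tau^2/(64c_1c_2)$ and $c_3=(2D^5)^{m_0+1}$. We prove by induction on $m$ that

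$$x^k\in U,\qquad w_k\le c_3\,2^{-k/5}w_0\qquad(k\le5m). \tag{3.7}$$

This is clear for $m=0$. Assume (3.7). For $\varepsilon$ and $\delta$ small, independently of $m$, it implies $S_{5m}\le S^*$ and $w_j\le\tau$ for $j\le5m$. Using (3.6) when $m\ge m_0$, and (3.1) when $m<m_0$, we get

$$w_{5m}\le(2D^5)^{m_0}2^{-m}w_0 .$$

Whenever $x^k\in U$, we have $\|x^{k+1}\|\le(1/\mu+\Lambda)w_k$. Together with (3.1), this keeps the next five iterates in $U$ for small $\varepsilon$ and gives (3.7) for $m+1$.

If the run stops, it stops at the only zero of $F$ in $U$. Otherwise $\sum\|x^k\|^2<\infty$, and (a) applies. $\square$

**Corollary 3.1.** *Let $F$ satisfy the assumptions of Theorem 3.1. Every run of the classical method that converges Q-linearly to $x^*$ converges R-superlinearly. If its matrices are bounded, then*

$$\|x^{k+5}-x^*\|=o(\|x^k-x^*\|).$$

*Proof.* For such a run $\|s^k\|/\|F(x^k)\|$ is bounded. It is therefore also a run with step bound $\Lambda$ for every large $\Lambda$. Apply Theorem 3.1(a), and note that $w_{k+1}$ is comparable to $\|x^k-x^*\|$. $\square$

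For arbitrary rank, a linear rate survives when the nonsmoothness is small. The following result is in the spirit of [6]. Section 5 shows that its order in $\kappa$ is exact.

**Theorem 3.2.** *Let $T$ be nonsingular and let $\Lambda>2\|T\|$. There is $\kappa_0>0$, depending only on $T$ and $\Lambda$, with the following property. Suppose that $0<\kappa\le\kappa_0$ and that, near a zero $x^*$ of $F$,*

$$\|T(F(x)-F(y))-(x-y)\|\le\kappa\|x-y\|. \tag{3.8}$$

*If $\|TB_0-I\|_F\le\kappa$ and $x^0$ is close to $x^*$, then Broyden's method with step bound $\Lambda$ converges to $x^*$, and $\|TF(x^k)\|\le(5\kappa)^k\|TF(x^0)\|$.*

*Proof.* Assume $\kappa\le1/10$. Put $G=TF$, and now let $\beta_k=\|(TB_k-I)\hat s^k\|$ and $D=1+2\Lambda\|T^{-1}\|$. Suppose that $x^0,\dots,x^K$ lie in a ball about $x^*$ on which (3.8) holds, where $K\ge1$. Lemma 2.1 gives $\sum_{k<K}\beta_k^2\le2\kappa^2K$.

If $\beta_k\le1/2$, then (2.4) gives $\|s^k\|\le2\|G(x^k)\|<\Lambda w_k$. The step is therefore full, and

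$$\|G(x^{k+1})\|\le2(\beta_k+\kappa)\|G(x^k)\| .$$

In every case $\|G(x^{k+1})\|\le D\max\{\|G(x^{k-1})\|,\|G(x^k)\|\}$.

Let $q_k=2(\beta_k+\kappa)$ if $\beta_k\le1/2$, and let $q_k=2(\beta_k+\kappa)D/\kappa$ otherwise. Since all $q_k\ge\kappa$, induction gives $\|G(x^K)\|\le q_0\cdots q_{K-1}\|G(x^0)\|$. The second case occurs at most $8\kappa^2K$ times. By the arithmetic–geometric mean inequality,

$$(q_0\cdots q_{K-1})^{1/K}\le2(1+\sqrt2)\,\kappa\,(D/\kappa)^{8\kappa^2}\le5\kappa$$

for small $\kappa$. This estimate, the inequality $\|G(x)\|\ge(1-\kappa)\|x-x^*\|$, and the step bound keep $x^{K+1}$ in the ball when $x^0$ is close to $x^*$. Induction on $K$ completes the proof. $\square$

## 4. Complementarity problems and related problems

**Lemma 4.1.** *Suppose that, near $x^*$, $F$ is a continuous selection of two maps $F^1,F^2$ with Lipschitz Jacobians. Then $F$ has nonsmooth rank at most one at $x^*$.*

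*Proof.* Suppose first that the Jacobian of $F^1-F^2$ at $x^*$ has rank at least two. The set $\{F^1=F^2\}$ is then locally contained in a $C^1$ submanifold of codimension two. Its complement is connected and dense in a suitable neighborhood. By continuity, $F$ equals one of the two maps throughout that neighborhood.

Otherwise choose $T$ so that its last $n-1$ rows annihilate the range of this Jacobian. The corresponding components $h^1,h^2$ of $TF^1,TF^2$ have the same Jacobian $J$ at $x^*$. On a segment, a continuous selection of two Lipschitz maps is Lipschitz with the larger of their constants [14]. Applying this to $h^i(x)-Jx$ gives (2.2). $\square$

Such selections are locally Lipschitz and directionally differentiable [14].

Let $f:R^n\to R^n$ have a locally Lipschitz Jacobian, and let $P_X$ be the projection onto a closed convex set $X$. The equation studied in [16] is

$$F(x)=x-P_X[x-f(x)]=0. \tag{4.1}$$

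For a box $X=\{x\mid l\le x\le u\}$, an index $i$ is *degenerate* at a solution $x^*$ if $x_i^*-f_i(x^*)\in\{l_i,u_i\}$. For $X=R^n_+$, (4.1) becomes $\min(x,f(x))=0$, and degeneracy means $x_i^*=f_i(x^*)=0$.

**Corollary 4.1.** *Suppose that $F(x^*)=0$ and that $F'(x^*;\cdot)$ is one-to-one. The conclusions of Theorem 3.1 and Corollary 3.1 hold in each of the following cases.*

(1) *$F$ is given by (4.1), $X$ is a box, and at most one index is degenerate.*

(2) *$F$ is given by (4.1), and $X$ has nonempty interior and a $C^3$ boundary.*

(3) *$F=\min(f,\tilde f)$, where $\tilde f$ also has a locally Lipschitz Jacobian, and $f_i(x^*)=\tilde f_i(x^*)$ for at most one $i$.*

(4) *$F_i(x)=x_i+f_i(x)-\sqrt{x_i^2+f_i(x)^2}$ is the Fischer–Burmeister reformulation, and $x_i^*=f_i(x^*)=0$ for at most one $i$.*

*Proof.* In (1), (3), and (4), $F$ is locally Lipschitz and directionally differentiable, and at least $n-1$ components have Lipschitz gradients near $x^*$. In (2), $P_X$ is locally a continuous selection of the identity and the $C^2$ nearest-point map onto the boundary. Lemma 4.1 applies. $\square$

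In (1), (2), and (4), the injectivity assumption holds if $f'(x^*)$ is positive definite, since all matrices in $\partial F(x^*)$ are then nonsingular (see [5]). In (1) and (3), injectivity says that the Jacobians at $x^*$ of the at most two pieces have determinants of the same nonzero sign. The KKT system in [16, section 6] has the form (4.1) with a box. Thus (1) also covers such systems with one weakly active constraint, under the same smoothness and injectivity assumptions.

## 5. Two degenerate indices

We now show that the restriction to one degenerate index cannot be relaxed. Recall that $f$ is *strongly monotone* if $(f(x)-f(y))^T(x-y)\ge c\|x-y\|^2$ for some $c>0$ and all $x,y$.

**Theorem 5.1.** *Let $0<\delta<1$. There are a nonsingular matrix $A$, constants $c,\varepsilon_0>0$, and an open cone $\Gamma\subset R^5$ that contains at least the fraction $1-\delta$ of the volume of the unit ball, with the following properties.*

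*For each $\varepsilon\in(0,\varepsilon_0]$ there is a strongly monotone $C^\infty$ map $f:R^5\to R^5$ whose complementarity problem has a solution $x^*$ with exactly two degenerate indices. The map $F(x)=\min(x,f(x))$ satisfies (3.8) with $T=A^{-1}$ and $\kappa=c\varepsilon$.*

*For every $x^0\in x^*+\Gamma$ sufficiently close to $x^*$, the derivative $F'(x^0)$ exists, and the classical Broyden method with $B_0=F'(x^0)$ is well defined and does not terminate. It satisfies $\|A^{-1}B_k-I\|\le c\varepsilon$ for all $k$, and*

$$2\varepsilon\le\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}\le3\varepsilon,\qquad k\ge3. \tag{5.1}$$

*If $f$ is replaced by its linearization at $x^*$, the same estimates hold for all $B_0$ near a certain element of $\partial_BF(x^*)$ and all small $x^0-x^*$ in a certain nonempty open cone.*

For small $\varepsilon$ the matrices $B_k$ and their inverses are bounded, and no step bound $\Lambda\ge2\|A^{-1}\|$ is ever active. On the same problems, the structured method of [16, Corollary 4.1] converges Q-superlinearly.

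The proof has three parts. We find an attracting cycle in the plane, embed it in a complementarity problem, and show that the prescribed initial data enter its basin.

We first rescale the iteration. Let $P$ be continuous, piecewise linear, and positively homogeneous, and let $G(x)=x-\varepsilon P(x)$. One classical step for $G$ takes $(x,I-\varepsilon E)$ to $(\varepsilon\tilde x,I-\varepsilon\tilde E)$, where

$$\tilde x=(I-\varepsilon E)^{-1}(P(x)-Ex),\qquad s=\varepsilon\tilde x-x,\qquad \tilde E=E+\frac{(\varepsilon P(\tilde x)-P(x)-Es)s^T}{s^Ts}. \tag{5.2}$$

We identify $x$ with its positive multiples and write $\Phi_\varepsilon(x,E)=(\tilde x,\tilde E)$. These formulas also make sense at $\varepsilon=0$, where they become

$$\tilde x=P(x)-Ex,\qquad \tilde E=E+\frac{\tilde xx^T}{x^Tx}. \tag{5.3}$$

Suppose that $x$ and $\tilde x$ in (5.3) are nonzero and that $P$ is linear near each of them. Then $\Phi_\varepsilon$ is smooth near that state, jointly in the state and in $\varepsilon$ near $0$.

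For $0<\theta\le1$ put

$$\nu=2\theta+\frac1\theta,\qquad \zeta=\frac{\theta(3+\theta^2)}{1+3\theta^2},\qquad S=\operatorname{diag}(-1,1).$$

Note that $\zeta>\theta$ when $\theta<1$. Define column vectors

$$b_1=(\nu,1),\qquad c_1=(1,-\zeta),\qquad b_2=Sb_1,\qquad c_2=Sc_1,$$

and the planar map

$$P_0(p)=b_1(c_1^Tp)_++b_2(c_2^Tp)_+ .$$

It satisfies $P_0(Sp)=SP_0(p)$. Finally, let

$$u_0=(1,0),\quad u_1=(\theta,1),\quad H_0=\begin{pmatrix}1/\theta&1\\-1&-\theta\end{pmatrix},\quad H_1=\begin{pmatrix}\nu&1\\1&-\theta\end{pmatrix},$$

and put $u_{j+2}=Su_j$ and $H_{j+2}=SH_jS$.

**Lemma 5.1.** *Let $P=P_0$, and let $\theta<1$ be sufficiently close to $1$. The states $(u_j,H_j)$ form a cycle of period four of $\Phi_0$, along which $\|\tilde x\|/\|x\|=2\sqrt{1+\theta^2}$. The derivative of $\Phi_0^4$ at each of these states has spectral radius less than one.*

*Proof.* We have $c_1^Tu_0>0>c_2^Tu_0$, while $c_1^Tu_1$ and $c_2^Tu_1$ are negative. Thus $P_0$ has the matrix $b_1c_1^T$ near $u_0$ and vanishes near $u_1$. Substitution gives

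$$P_0(u_0)-H_0u_0=2u_1,\qquad H_0+2u_1u_0^T=H_1,$$

$$P_0(u_1)-H_1u_1=2(1+\theta^2)u_2,\qquad H_1+2u_2u_1^T=H_2 .$$

Symmetry gives the other two steps.

It remains to study two steps followed by the reflection $(x,E)\mapsto(Sx,SES)$. This map fixes $(u_0,H_0)$, and its square is $\Phi_0^4$. With the two linear pieces of $P_0$ held fixed, its derivative depends continuously on $\theta$ up to $\theta=1$. We compute it at $\theta=1$.

Start from $x=(1,\alpha)$ and $E=H_0+(d_{ij})$, and omit terms of second order. The first step gives the direction $(1+\beta,1)$, where $\beta=-2\alpha-(d_{11}-d_{21})/2$, and the matrix

$$\begin{pmatrix}3-4\alpha&1+2\alpha+d_{12}\\1&-1+2\alpha+d_{22}\end{pmatrix}.$$

Put $a_1=-2\alpha+3\beta+d_{12}$ and $a_2=2\alpha+\beta+d_{22}$. The second step gives the direction $-(4+a_1,a_2)$ and the matrix

$$\begin{pmatrix}1-4\alpha-a_1/2&-1+2\alpha+2\beta+d_{12}-a_1/2\\1-a_2/2&-1+2\alpha+d_{22}-a_2/2\end{pmatrix}.$$

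Use $(\alpha,\beta,d_{12},d_{22},d_{21})$ as coordinates. To first order the result does not depend on the last coordinate, which therefore contributes the eigenvalue $0$. After the reflection, the first four coordinates are transformed by

$$\frac14\begin{pmatrix}-2&-1&0&-1\\12&6&1&3\\-12&-2&-2&0\\4&-2&0&2\end{pmatrix}.$$

The characteristic polynomial of this matrix is $\lambda^2(\lambda^2-\lambda+\frac12)$. Its spectral radius is $1/\sqrt2$, and the assertion follows by continuity. $\square$

Fix such a $\theta<1$. To embed the plane in $R^5=R^2\times R^2\times R$, put

$$Q_1=[\,b_1\ b_2\,]^{-1},\qquad Q_2=(I-Q_1^TQ_1)^{1/2},\qquad Q=\begin{pmatrix}Q_1\\Q_2\\0\end{pmatrix}\in R^{5\times2}.$$

Since $Q_1^TQ_1=\operatorname{diag}(1/(2\nu^2),1/2)$, the matrix $Q_2$ is nonsingular and $Q$ has orthonormal columns. Let

$$q=(2,\zeta-\theta),\qquad v=(0,Q_2^{-1}q,0),\qquad v'=(0,Q_2^{-1}Sq,0).$$

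Then $Q^Tv=q$ and $Q^Tv'=Sq$. The columns of $Q$, together with $v$ and $v'$, form a basis of the hyperplane $\{x_5=0\}$.

We have $u_1=\lambda_1b_1+\lambda_2b_2$, where $\lambda_{1,2}=(1\pm\theta/\nu)/2>0$. For $N>0$ define $C\in R^{2\times5}$, with rows $C_1,C_2$, by

$$C_iQ=c_i^T,\qquad Cv=\|v\|^2(\lambda_1,-\lambda_2),\qquad Cv'=\|v'\|^2(-\lambda_2,\lambda_1),\qquad Ce_5=(-N,N).$$

Here $e_i$ is the $i$th coordinate vector. Set

$$P(x)=Qb_1(C_1x)_++Qb_2(C_2x)_+ . \tag{5.4}$$

Then $P(Qp)=QP_0(p)$.

**Lemma 5.2.** *Let $P$ be given by (5.4). There is a neighborhood $\mathcal O$ of the two states $(v,Qb_2C_2)$ and $(v',Qb_1C_1)$ with the following property. For all small $\varepsilon>0$, every orbit of $\Phi_\varepsilon$ that starts in $\mathcal O$ is defined for all times. Its matrices $E$ and ratios $\|\tilde x\|/\|x\|$ are bounded independently of $\varepsilon$. After the first two steps, the ratios lie in $[2,3]$.*

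*Proof.* Use orthonormal coordinates $x=(p,z)$ adapted to the range of $Q$ and its orthogonal complement. Partition $E=(E_{ij})_{i,j=1}^2$ accordingly. By (5.2), the set $\{z=0,\ E_{21}=0\}$ is invariant. On this set $(p,E_{11})$ follows the planar iteration, and $E_{12}$ and $E_{22}$ are constant.

*Entry into the cycle.* Apply (5.3) to $(v,Qb_2C_2)$. The definition of $Cv$ gives

$$\tilde x=\|v\|^2Qu_1,\qquad \tilde E=Qb_2C_2+Qu_1v^T .$$

This state has $z=0$, $E_{21}=0$, and $E_{22}=0$. Since $\zeta(\nu+\theta)=3+\theta^2$, its planar block is

$$E_{11}=b_2c_2^T+u_1q^T=\begin{pmatrix}4\theta+1/\theta&3\\1&-\theta\end{pmatrix}.$$

The next step has planar vector $-E_{11}u_1=4(1+\theta^2)u_2$ and planar matrix $E_{11}+4u_2u_1^T=H_2$. So the orbit is on the cycle after two steps.

The same calculation, with the planar quantities reflected by $S$, takes $(v',Qb_1C_1)$ to the planar state $(u_0,H_0)$. All vectors on these orbits satisfy $C_1x\ne0$ and $C_2x\ne0$. Hence $\Phi_\varepsilon$ is smooth along them.

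*Stability.* Consider either of the two states reached. By Lemma 5.1 and the implicit function theorem, its planar part continues to a fixed point of the planar map $\Phi_\varepsilon^4$, smoothly in $\varepsilon$. Let $y$ consist of the planar deviation from this fixed point, $z/\|p\|$, and $E_{21}$. Let $\pi=(E_{12},E_{22},\varepsilon)$. In these coordinates the four-step map fixes every point $(0,\pi)$.

At $\varepsilon=0$ and $E_{22}=0$, formula (5.3) gives, to first order,

$$\tilde z=-E_{21}p,\qquad \tilde E_{21}=E_{21}\Big(I-\frac{pp^T}{p^Tp}\Big).$$

The derivative of the $y$-component of the four-step map with respect to $y$ is therefore block triangular. One diagonal block is the planar derivative in Lemma 5.1, and one is zero. The third is right multiplication by a product of four orthogonal projections. This product has norm less than one, because $u_0$ and $u_1$ are linearly independent.

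Lemma 2.3 now applies. Since $\varepsilon$ is a component of $\pi$, it gives neighborhoods that are uniform for small $\varepsilon$. The conclusion follows from the continuity of the entry steps and of the intermediate steps, and from $2<2\sqrt{1+\theta^2}<3$. $\square$

*Proof of Theorem 5.1.* Let

$$\Gamma_+=\{x\mid x_5>0,\ C_1x<0<C_2x\},\qquad \Gamma=\Gamma_+\cup(-\Gamma_+).$$

The restriction of $C$ to $\{x_5=0\}$ does not depend on $N$. Each $x$ with $x_5\ne0$ therefore belongs to $\Gamma$ for all large $N$. Fix $N$ so that $\Gamma$ has the required volume.

Put $K=Q_2[\,b_1\ b_2\,]$, choose $0<\rho<4/\|K\|^2$, and let

$$A=\begin{pmatrix}I&0&0\\-\rho K&\rho I&0\\0&0&1\end{pmatrix}.$$

The symmetric part of $A$ is positive definite, and $AQb_i=e_i$ for $i=1,2$. Let $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ for $t\le0$. With $x^*=(0,0,1,1,1)$, define

$$W(x)=\psi(x_5)v+\psi(-x_5)v',\qquad f(x^*+x)=Ax-\varepsilon(Cx,0,0,0)+\varepsilon AW(x).$$

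Since $\psi'$ is bounded, $f$ is strongly monotone for small $\varepsilon$. We have $f(x^*)=0$, so $x^*$ is the solution and its degenerate indices are $1$ and $2$.

The first two components of $AW$ vanish. Near $x^*$, the last three components of $F$ equal those of $f$. Thus, for small $x$,

$$A^{-1}F(x^*+x)=x-\varepsilon P(x)+\varepsilon W(x)=:\bar G(x). \tag{5.5}$$

This proves (3.8). The classical iterates do not change when $F$ and $B_0$ are multiplied on the left by $A^{-1}$. We may therefore work with $\bar G$ and with the solution at the origin.

Let $x^0\in\Gamma_+$ be small, and put $t=x^0_5$ and $V=I-\varepsilon Qb_2C_2$. Then

$$B_0=\bar G'(x^0)=V+\varepsilon\psi'(t)ve_5^T,\qquad B_0x^1=B_0x^0-\bar G(x^0)=\varepsilon\psi(t)(1/t-1)\,v .$$

The last row of $B_0$ is $e_5^T$. Hence $x^1_5=0$ and

$$x^1=\varepsilon\psi(t)(1/t-1)\,V^{-1}v .$$

In particular $\|x^1\|=o(\|x^0\|)$, so (2.3) gives $B_1\to V$ as $x^0\to0$ in $\Gamma_+$. Also $V^{-1}v=v+O(\varepsilon)$. For each fixed small $\varepsilon$, the state $(x^1,(I-B_1)/\varepsilon)$ therefore lies in $\mathcal O$ for all sufficiently small $x^0\in\Gamma_+$. For $x^0\in-\Gamma_+$ the same argument applies with $v'$ and $Qb_1C_1$.

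The last component of $\bar G$ is $x_5$. Consequently the last row of every $B_k$ is $e_5^T$, and $x^k_5=0$ for $k\ge1$. Thus $W$ vanishes at all later iterates, which follow (5.2). Lemma 5.2 gives (5.1) and the bound on $B_k$. It also shows that $\|x^k\|$ decreases for small $\varepsilon$, so the iterates remain where (5.5) holds.

Linearizing $f$ at $x^*$ removes $W$. In that case $AV\in\partial_BF(x^*)$, and Lemma 5.2 applies directly to initial directions near $v$ and initial matrices near $AV$. $\square$

## 6. Examples

The following examples show why the remaining assumptions in section 3 are needed. In each of them $x^*=0$, $F$ is positively homogeneous, and $B_0\in\partial_BF(0)$. The starting point can therefore be scaled to lie arbitrarily close to the solution.

**Example 6.1** (a safeguard is needed). In (4.1), let $X=R_+\times R$ and $f(x)=(x_1-2x_2,\,2x_2)$. Then $f$ is strongly monotone, one index is degenerate, and

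$$F(x)=(\min\{x_1,x_1-2x_2\},\ 2x_2).$$

Take $x^0=(3,1)$ and $B_0=\operatorname{diag}(1,2)$. One step gives

$$x^1=(2,0),\qquad F(x^1)=(2,0),\qquad B_1=\begin{pmatrix}0&-1\\0&2\end{pmatrix}.$$

The equation $B_1s=-F(x^1)$ has no solution. So Theorem 3.1(b) is false for the classical method without a safeguard.

**Example 6.2** (nonsingular pieces are not enough). Let $X=R_+\times R$ and $f(x)=(-x_1,x_2)$, so that $F(x)=(-|x_1|,x_2)$. Both pieces $\operatorname{diag}(\pm1,1)$ are nonsingular, which is the assumption of [16, Corollary 4.1]. However, $F'(0;\cdot)$ is not one-to-one.

Take $x^0=(\sqrt2,1)$ and $B_0=I$. Then $x^1=(2\sqrt2,0)$, the $(1,1)$ entry of $B_1$ is $-1/3$, and $x^2=-2x^1$. From then on the iteration is the scalar secant method for $-|x_1|$, and $x^{k+1}=-2x^k$. The run diverges, and no step is truncated if $\Lambda\ge3$.

**Example 6.3** (divergence in rank two). Divide the plane by the rays through

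$$(0,-1),\ (13,-14),\ (7,-2),\ (3,2),\ (-3,2),\ (-7,-2),\ (-13,-14),\ (-1,-4),$$

listed counterclockwise. On the sector from the $i$th ray to the next, let $F(x)=V_ix$. With $S=\operatorname{diag}(-1,1)$, the matrices are

$$V_1=\tfrac1{208}\begin{pmatrix}18&-13\\-62&91\end{pmatrix},\quad V_2=\tfrac1{72}\begin{pmatrix}10&-1\\-22&31\end{pmatrix},\quad V_3=\tfrac1{20}\begin{pmatrix}6&11\\-2&23\end{pmatrix},\quad V_4=\begin{pmatrix}2/3&0\\0&1\end{pmatrix},$$

$$V_5=SV_3S,\quad V_6=SV_2S,\quad V_7=\tfrac1{608}\begin{pmatrix}142&-45\\318&139\end{pmatrix},\quad V_8=\tfrac1{16}\begin{pmatrix}3&-1\\-5&7\end{pmatrix}.$$

Adjacent matrices agree on their common ray, and each has a positive definite symmetric part. Hence $F$ is continuous and strongly monotone.

We claim that $B_0=V_8$ generates the sequence

$$x^0=(21,-6),\qquad x^1=(9,6),\qquad x^2=(-39,-42),\qquad x^{k+3}=3Sx^k .$$

The first three residuals are $(3,-9)$, $(6,6)$, and $(-6,-30)$, and $F(x^{k+3})=3SF(x^k)$. Consecutive steps are orthogonal, and

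$$s^{k+2}=q_ks^k,\qquad F(x^{k+2})=-q_ky^k,$$

where $q_k$ repeats the values $2,-3/4,-6$.

The two relations $B_ks^k=-F(x^k)$ and $B_ks^{k+1}=-F(x^{k+1})$ hold for $k=0$. Suppose that they hold for $k$. Orthogonality gives $B_{k+1}s^{k+1}=-F(x^{k+1})$, and the secant equation gives $B_{k+1}s^{k+2}=q_ky^k=-F(x^{k+2})$. This proves the claim.

These relations determine $B_k$ and show that it is nonsingular, with $B_{k+3}=SB_kS$. No step is truncated if $\Lambda\ge8$, and $\|x^{k+3}\|=3\|x^k\|$. Thus, from rank two on, local convergence requires a restriction such as the one on $\kappa$ in Theorem 3.2.

Two questions remain. Theorem 5.1 concerns the min-reformulation, and we do not know whether the Fischer–Burmeister reformulation has similar attracting cycles with two degenerate indices. We also do not know whether, in rank one, the classical method without a step bound converges from almost every nearby starting point.
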